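# The Worst-Case Size of Finite Abstractions for Approximate Opacity of Stochastic Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast a finite abstraction must grow with the time horizon $n$ in order to certify approximate opacity of a stochastic control system. We consider systems with bounded inputs and bounded states in $\mathbb R^d$ that contract in mean, are $L$-Lipschitz for each noise value ($L>1$), and have a Lipschitz output of entropy at most $H$. An abstraction is called sound if it approximates the output distributions and has no spurious non-secret output sequences. We show that sound abstractions with $e^{(E+o(1))n}$ states, where
$$E=\min\Big\{\frac H2,\ \frac{H\,d\log L}{H+d\log L}\Big\},$$
recover the opacity level up to any fixed tolerance. For current-state opacity, the tolerance includes a small enlargement of the secret set. We then prove that this exponent is optimal. For every $d$, $L$, mean contraction rate, and $H=\log K$ with integer $K\ge2$, we construct one system that is opaque with probability close to one over all horizons. Every sound abstraction that certifies a fixed positive probability, at a precision finer than the spacing of its output levels, needs $e^{En-O(\sqrt n\log n)}$ states. In contrast, $K+2$ states approximate its output distributions over the infinite horizon.

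**Index Terms.** Opacity, stochastic control systems, finite abstractions, incremental stability, lower bounds.

## I. Introduction

A system is opaque if an observer of its outputs cannot be sure that a secret behavior has taken place. The property has been studied extensively for discrete-event systems [2]. For continuous state spaces, approximate opacity [3] accounts for the finite precision of the observer.

Liu, Yin, Dimarogonas and Zamani [1] gave a quantitative version for general Markov decision processes (gMDPs): with probability at least $\lambda$, the observed output must be close to one that a non-secret trajectory could produce. They verify this property on a finite abstraction, which they construct under an incremental stability condition in expectation. Their guarantee weakens with the horizon. They leave its extension to infinite horizons open and suggest absorbing sets [13] as a possible route.

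This notion combines two kinds of information. The observed trajectory is weighted by its probability. The non-secret trajectory that explains it, which we call an *alibi*, only has to be possible. Contraction in mean controls the former, and grids of size polynomial in the horizon approximate the output distributions. It is therefore natural to ask whether a better abstraction could certify opacity at a similar cost.

**Our contribution.** We answer this question negatively and find the exact worst-case growth rate. We allow any finite abstraction that approximates the output distributions and whose alibis are close to true alibis. The second requirement is forced on every opacity-preserving relation that tolerates adding a common component to both systems (Proposition 3.3). The initial-state relation of [1] does not enforce it, and the corresponding preservation theorem fails without it (Remark 3.4).

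Our results concern bounded, mean-contractive systems in dimension $d$ with pathwise Lipschitz constant $L>1$ and output entropy at most $H$ (Assumption 4.1). Put
$$\Lambda=d\log L,\qquad E=\min\Big\{\frac H2,\ \frac{H\Lambda}{H+\Lambda}\Big\}.\tag{1}$$

- Abstractions with $e^{(E+o(1))n}$ states preserve initial-state opacity in both directions, up to any fixed tolerance. The same holds for current-state opacity, with a slightly enlarged secret set in one direction (Theorem 4.3). A uniform grid that compensates for worst-case error growth has the strictly larger exponent $\Lambda$.
- For $H=\log K$ with integer $K\ge2$, and for either notion, one fixed system attains the exponent $E$ along all horizons (Theorem 5.4). This holds in every dimension, for $L$ arbitrarily close to one, and for arbitrarily strong contraction in mean.

The latter system enters an absorbing set after a geometrically distributed time. Thus, absorbing sets alone do not yield finite sound certificates for the infinite horizon.

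**Related works.** Opacity-preserving simulation relations for non-stochastic systems appear in [3], [4]. The relations in [1] adapt them using the liftings of [5]. Barrier certificates for stochastic opacity are developed in [8]; they do not use finite abstractions and are outside the scope of our lower bound.

The closest size bounds known to us are [6] and [7]. In [6], rate-distortion theory bounds the size of abstractions that cover the trajectories of a deterministic autonomous system. In [7], estimating a reachable set from sampled endpoints is shown to have a cost exponential in the horizon for expanding flows. Neither treats opacity. Our bound applies to a fully known system that contracts in mean, places no restriction on how the abstraction is built, and is matched by a construction.

Several tools are borrowed. Abstract states that record output words go back to [9]. The rectangle method is standard in communication complexity [10]. The random Cayley graph estimate is due to Alon and Roichman [11], and storing data in the digits of a real state is classical [12]. The main new construction is a time-invariant $L$-Lipschitz register that recycles all past outputs at the optimal rate.

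**Organization.** Section II fixes the model, and Section III defines sound abstractions. Sections IV and V give the upper and lower bounds. Section VI discusses limitations. Longer proofs are collected in the Appendix.

## II. Preliminaries

**Notation.** We write $[a;b]$ for an interval of integers and $\|\cdot\|$ for the infinity norm. Two sequences are *within $\sigma$* of each other if they have the same length and all corresponding entries are at distance at most $\sigma$. A trajectory or output sequence indexed by $[0;m]$ has length $m$. The first unit vector is $\mathbf e$, and $z_1$ is the first coordinate of $z$. Logarithms are natural.

### A. General Markov Decision Processes

A gMDP $\Sigma=(X,X_0,X_S,U,f,h)$ has Borel sets of states $X$, initial states $X_0$, secret states $X_S$ and inputs $U$. It evolves as
$$\xi(k+1)=f(\xi(k),\nu(k),\varsigma(k)),\qquad \zeta(k)=h(\xi(k)).$$
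Here $f$ and $h$ are Borel, $\nu$ is a deterministic input sequence, and the noise $\varsigma$ is i.i.d. with values in a Borel set $V_\varsigma$.

A *trajectory* is a state sequence generated from $X_0$ by some inputs and noise values. If $V_\varsigma$ is finite, all its elements have positive probability. A gMDP is *finite* if $X$ and $U$ are finite. Its trajectories are then the paths from $X_0$ whose transitions have positive probability under some input.

### B. Approximate Opacity

Fix a horizon $n$. We treat initial-state opacity, case (I), and current-state opacity, case (C), together.

- **(I)** An *alibi* is the output of a trajectory of length $n$ that starts outside $X_S$. An output sequence is *$\varepsilon$-secure* if it is within $\varepsilon$ of an alibi.
- **(C)** An *alibi* is the output of a trajectory of length $m\le n$ that ends outside $X_S$. An output sequence is *$\varepsilon$-secure* if each of its prefixes is within $\varepsilon$ of an alibi.

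The following is [1, Def. 3.1], expressed in terms of outputs.

**Definition 2.1.** System $\Sigma$ is *$(\varepsilon,\lambda)$-opaque* over horizon $n$ if, for every initial state and input sequence, $(\zeta(0),\dots,\zeta(n))$ is $\varepsilon$-secure with probability at least $\lambda$.

In case (I), non-secret initial states meet this condition trivially. We therefore put $X_\star=X_0\cap X_S$ in case (I) and $X_\star=X_0$ in case (C).

## III. Sound Abstractions

**Definition 3.1.** We write $\hat\Sigma\sqsubseteq^n_{\sigma,\gamma}\Sigma$, and call $\hat\Sigma$ a *sound abstraction* of $\Sigma$, if the following hold over horizon $n$.

- **(S1)** For every $x_0\in X_\star$ and every input sequence of $\Sigma$, some initial state and input sequence of $\hat\Sigma$ admit a coupling under which the two outputs are within $\sigma$ with probability at least $1-\gamma$.
- **(S2)** Every alibi of $\hat\Sigma$ is within $\sigma$ of an alibi of $\Sigma$.

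Condition (S1) is the kind of coupling behind [1, Prop. 5.3]. The abstract states need not correspond to regions of $X$.

**Proposition 3.2.** If $\hat\Sigma\sqsubseteq^n_{\sigma,\gamma}\Sigma$ and $\hat\Sigma$ is $(\varepsilon,\lambda)$-opaque, then $\Sigma$ is $(\varepsilon+2\sigma,\lambda-\gamma)$-opaque.

*Proof.* With probability at least $\lambda-\gamma$, the coupled abstract output is $\varepsilon$-secure and within $\sigma$ of the concrete output. Apply (S2) and the triangle inequality. ∎

Next, we show that (S2) cannot be avoided. Let $\Sigma\oplus\Gamma$ denote the disjoint union of $\Sigma$ with a finite deterministic chain $\Gamma$. Relations defined state by state, such as those of [1], survive this operation: one relates each state of $\Gamma$ to itself.

**Proposition 3.3.** Fix $\varepsilon,\sigma\ge0$ and $\lambda,\lambda'\in(0,1]$. Let $\preceq$ be a relation between gMDPs such that:

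1. if $\hat\Sigma\preceq\Sigma$ and $\hat\Sigma$ is $(\varepsilon,\lambda)$-opaque, then $\Sigma$ is $(\sigma,\lambda')$-opaque;
2. if $\hat\Sigma\preceq\Sigma$, then $\hat\Sigma\oplus\Gamma\preceq\Sigma\oplus\Gamma$ for every $\Gamma$.

Then (S2) holds whenever $\hat\Sigma\preceq\Sigma$ and $\hat\Sigma$ is $(\varepsilon,\lambda)$-opaque.

*Proof.* Let $y$ be an alibi of $\hat\Sigma$ of length $m$. Let $\Gamma$ run through states $0,\dots,n$, with outputs beginning with $y$. Its only secret state is $0$ in case (I) and $m$ in case (C).

The output of $\Gamma$ is $0$-secure in $\hat\Sigma\oplus\Gamma$, so this union is $(\varepsilon,\lambda)$-opaque. Hence $\Sigma\oplus\Gamma$ is $(\sigma,\lambda')$-opaque, and the deterministic output of $\Gamma$ is $\sigma$-secure there. Since $\Gamma$ has no alibi of length $m$, the sequence $y$ is within $\sigma$ of an alibi of $\Sigma$. ∎

**Remark 3.4.** The relation of [1, Def. 5.2] does not imply (S2). Take states $s,a,b$ with outputs $0,0,1$. Let $s,a$ be initial, $s$ secret, and $s,b$ absorbing. In $\Sigma$, state $a$ moves to $b$. In $\hat\Sigma$, it stays at $a$ with probability $\delta\in(0,1)$ and otherwise moves to $b$.

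The identity satisfies that definition with parameters $(0,\delta)$, and $\hat\Sigma$ is $(0,1)$-opaque in case (I). Yet $\Sigma$ reveals $s$ after one step at every precision below one. Thus, [1, Thm. 5.5] needs a further hypothesis such as (S2). This is why the grids of [1] do not contradict our lower bound.

## IV. Construction of Finite Abstractions

Fix a precision $\sigma>0$. We consider the following class.

**Assumption 4.1.** There are $\rho\in(0,1)$, $L>1$, $H\ge0$, $c_u\ge0$ and $c_h\ge1$ such that:

- **(A1)** $X\subset\mathbb R^d$ and $U$ are bounded subsets of Euclidean spaces, and $h$ is $c_h$-Lipschitz.
- **(A2)** $\mathbb E\|f(x,u,\varsigma)-f(x',u',\varsigma)\|\le\rho\|x-x'\|+c_u\|u-u'\|$ for all $x,x',u,u'$.
- **(A3)** $f(\cdot,u,v)$ is $L$-Lipschitz for every $u\in U$ and $v\in V_\varsigma$.
- **(A4)** The blocks of $k$ consecutive outputs that occur along trajectories can be covered by $e^{(H+o(1))k}$ balls of radius $\sigma$.

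Condition (A2) is incremental input-to-state stability [1, Def. 6.1] with $V(x,x')=\|x-x'\|$ and linear gains. Condition (A4) always holds with $H$ equal to the logarithm of the $\sigma$-covering number of $h(X)$.

Let $\Sigma^+=\Sigma$ in case (I). In case (C), let $\Sigma^+$ be $\Sigma$ with secret set $\{x\in X:\operatorname{dist}(x,X_S)\le\sigma\}$.

The idea is to describe an alibi differently at early and late times. At time $k$, remembering the past outputs costs about $e^{Hk}$ states. Guessing the future outputs costs about $e^{H(n-k)}$. Remembering the state accurately enough for the remaining steps costs about $e^{\Lambda(n-k)}$. Switching at the best time gives (1).

Below, a *full path* of a graph with layers $0,\dots,m$ visits these layers in order.

**Lemma 4.2.** Suppose Assumption 4.1 holds. Let $m=n$ in case (I) and $m\in[0;n]$ in case (C). There is a graph $\mathcal G_m$ with layers $0,\dots,m$ and at most $e^{(E+o(1))n}$ vertices, each labelled by an output value, such that:

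1. the labels of every full path are within $\sigma$ of an alibi of $\Sigma$;
2. every alibi of $\Sigma^+$ of length $m$ is within $\sigma$ of the labels of a full path.

We combine these graphs with a coarse grid that approximates the output distributions.

**Theorem 4.3.** Suppose Assumption 4.1 holds, and fix $\gamma\in(0,1)$. For every $n$ there is a finite gMDP $\hat\Sigma$ with at most $e^{(E+o(1))n}$ states such that
$$\hat\Sigma\sqsubseteq^n_{\sigma,\gamma}\Sigma\qquad\text{and}\qquad\Sigma^+\sqsubseteq^n_{\sigma,\gamma}\hat\Sigma .$$

Both statements are proved in the Appendix. By Proposition 3.2, if $\Sigma^+$ is $(\varepsilon,\lambda)$-opaque, then $\hat\Sigma$ is $(\varepsilon+2\sigma,\lambda-\gamma)$-opaque. This in turn certifies $(\varepsilon+4\sigma,\lambda-2\gamma)$-opacity of $\Sigma$.

## V. A Matching Lower Bound

Fix integers $d\ge1$ and $K\ge2$, and reals $L>1$ and $\rho,\beta\in(0,1)$. Put
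$$\mathbb A=[0;K-1],\qquad H=\log K,\qquad \chi=\max\{1,H/\Lambda\},$$
so that $E=H/(1+\chi)$. Sets of words over $\mathbb A$ carry the uniform measure.

In the system we construct, the secret state emits independent uniform letters. An alibi exists exactly when these letters pass a sequence of tests.

### A. Tests on Output Words

We use a form of the Alon–Roichman estimate [11].

**Lemma 5.1.** Let $G$ be an abelian group of finite order $Q$, and let $b\in(0,1)$. There is $S\subseteq G$ with $|S|\le bQ$ such that, for all $A,A'\subseteq G$,
$$(A+A')\cap S=\emptyset\quad\Longrightarrow\quad\frac{|A||A'|}{Q^2}\le\frac{8\log(4Q)}{bQ}.$$

Divide time into rounds $j\ge1$ of lengths
$$T_j=\lceil\chi dj+C_0\log(j+1)\rceil ,$$
where $C_0\ge1$ is a constant fixed in the proof of Lemma 5.3. Put $t_0=0$ and $t_j=T_1+\dots+T_j$, so round $j$ is $[t_{j-1}+1;t_j]$. Also put
$$\ell_j=d(j-1),\qquad B_j=K^{j-1},\qquad \beta_j=\frac{\beta}{2j(j+1)}.$$

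Consider an initially empty first-in-first-out queue of time indices. In round $j$, remove its first $\ell_j$ entries and call this list $I_j$. Then append $I_j$, followed by all times of round $j$. After round $j$, the queue is a permutation of $[1;t_j]$, so enough entries are always available. Let $I'_j$ list the first $\ell_j$ times of round $j$.

Given a word $w$ and one of these lists $I$, split the letters at the times in $I$ into $d$ groups of $j-1$ letters. Read each group in base $K$ to obtain $[w]_I\in[0;B_j-1]^d$. This code is bijective and linear in those letters. Define
$$s_j(w)=[w]_{I_j}+[w]_{I'_j}.$$
Let $S_j\subseteq(\mathbb Z/B_j\mathbb Z)^d$ be given by Lemma 5.1 with $b=\beta_j$. The word $w$ *fails test $j$* if $s_j(w)\bmod B_j\in S_j$. Finally, let
$$\mathcal W_n=\{w\in\mathbb A^n:\ w\text{ passes every test } j\text{ with }t_{j+1}<n\}.$$

**Lemma 5.2.** The set $\mathcal W_n$ has measure at least $1-\beta/2$. Moreover, there is a constant $C$ with the following property. For every $n\ge2$ there is $k\in[0;n]$ such that each product set $P\times P'\subseteq\mathcal W_n$, with $P\subseteq\mathbb A^k$ and $P'\subseteq\mathbb A^{n-k}$, has measure at most $e^{-En+C\sqrt n\log n}$.

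Recycling the indices through the queue is what makes this estimate hold at every horizon.

### B. A Lipschitz Register

Next, we carry out all tests with finitely many fixed maps on $Z=[-2,2]^d$. Let $\theta=\frac{L-1}{5(L+1)}$. Call $z\in Z$ *live* if $0\le z_1\le1+4\theta$, and *dead* if $z_1\le-\theta/4$ or $z_1\ge1+5\theta$.

**Lemma 5.3.** For a suitable $C_0$, there are a live point $z^{\rm in}$ and $L$-Lipschitz maps $R_a,F_a:Z\to Z$, $a\in\mathbb A$, such that:

1. every point reachable from $z^{\rm in}$ is live or dead, and all maps send dead points to dead points;
2. $w\in\mathcal W_n$ if and only if $\Phi_n\circ\dots\circ\Phi_1(z^{\rm in})$ is live for some choice of $\Phi_t\in\{R_{w_t},F_{w_t}\}$.

The *run* maps $R_a$ magnify the register and record the letter $a$ in its fine digits. The *fold* maps $F_a$ evaluate a test and discard the leading digits. Using either map at the wrong time kills the register.

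### C. The System

Let $D$ be large, and put $o_a=(D+8a)\mathbf e$. The state set consists of the *core* $[-1,K]^d$ and the *register boxes* $o_a+Z$, $a\in\mathbb A$. The secret set is the core, and $X_0=\{0,\ o_0+z^{\rm in}\}$.

Choose a Lipschitz function $\varphi:Z\to[0,1]$ that is $0$ on live points and $1$ on dead points. The output is
$$h(x)=x_1\ \text{ on the core},\qquad h(o_a+z)=a-(a+1)\varphi(z).$$

There is a single input. The noise consists of a uniform letter $a$ and an independent mode. The modes *run*, *fold* and *idle* have probabilities $p/2$, $p/2$ and $1-p$, where $p=\min\{\beta/2,\rho/(2L)\}$.

Every point of the core moves to $a\mathbf e$. A point $o_{a'}+z$ moves to
$$\begin{cases}o_a+R_a(z)&\text{in mode run},\\ o_a+F_a(z)&\text{in mode fold},\\ -\mathbf e&\text{in mode idle, in case (I)},\\ a\mathbf e&\text{in mode idle, in case (C)}.\end{cases}$$

The following is our main result.

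**Theorem 5.4.** In each of the cases (I) and (C), for sufficiently large $D$, the system $\Sigma$ above has the following properties.

1. It satisfies Assumption 4.1 with the given $d,L,\rho$ and $H=\log K$, for every $\sigma>0$.
2. It is $(0,1-\beta)$-opaque over every horizon.
3. A Markov chain with at most $K+2$ states approximates its infinite-horizon output distribution, from each initial state, within total variation distance $\beta$.
4. Let $n\ge2$ and $\varepsilon+2\sigma<1$. If a finite gMDP $\hat\Sigma\sqsubseteq^n_{\sigma,\gamma}\Sigma$ is $(\varepsilon,\lambda)$-opaque over horizon $n$, then its number of states is at least
$$(\lambda-\gamma)\,e^{En-C\sqrt n\log n},$$
where $C$ depends only on $d,K,L,\beta$.

The three lemmas and the theorem are proved in the Appendix. The threshold $1$ in part 4 is the spacing of the output levels, and $\lambda-\gamma$ is the probability certified by Proposition 3.2.

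**Corollary 5.5.** Fix $0<\sigma<1/4$ and $0<\gamma<\lambda\le1-\beta-\gamma$. For the system of Theorem 5.4, let $N_n$ be the least number of states of a finite $(2\sigma,\lambda)$-opaque gMDP $\hat\Sigma\sqsubseteq^n_{\sigma,\gamma}\Sigma$. Then
$$\lim_{n\to\infty}\frac{\log N_n}{n}=E.$$
In particular, no single finite gMDP serves for all horizons.

*Proof.* Here $\Sigma^+=\Sigma$, since the core is far from the other boxes. Theorem 4.3 and Proposition 3.2 give the upper bound. Theorem 5.4 with $\varepsilon=2\sigma$ gives the lower bound. ∎

**Example 5.6.** Let $L=2$, with any $\rho\in(0,1)$. The last two columns below omit subexponential factors.

| $d$ | $K$ | States sufficient for output distributions | Optimal size for opacity | Grid of mesh $L^{-n}$ |
|---|---|---|---|---|
| 1 | 2 | 4 | $2^{n/2}$ | $2^n$ |
| 1 | 4 | 6 | $2^{2n/3}$ | $2^n$ |
| 3 | 2 | 4 | $2^{n/2}$ | $2^{3n}$ |

Since $E\to\Lambda$ as $K\to\infty$, the grid exponent is the best bound that depends only on $d$ and $L$.

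## VI. Conclusion and Discussions

For the class in Assumption 4.1 with $H=\log K$, the worst-case exponent of sound abstractions for approximate opacity is (1). It does not depend on the mean contraction rate. Stability in expectation makes output distributions cheap to approximate, but opacity also depends on improbable trajectories that it does not control.

Our bounds count states. The upper bound does not address the number of transitions or the cost of deciding which transitions are present. The lower-bound system has two initial states and finite-valued noise, and its maps are Lipschitz but not claimed to be smooth. We do not know whether the same exponent is attained by smooth systems whose transition kernels have densities.

## Appendix

**Proof of Lemma 4.2.** For $m=0$, take one vertex for each ball in (A4) that contains an alibi, labelled by its center.

For $m\ge1$, we choose a time $k<m$ below. Cover the blocks of $k+1$ outputs as in (A4). For each center $y$, create a separate path on layers $0,\dots,k$ labelled by $y$.

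*Case $H\le\Lambda$.* Take $k=\lfloor m/2\rfloor$. Cover the blocks of $m-k$ outputs, and create a path on layers $k+1,\dots,m$ for each center $y'$. Join the path of $y$ to that of $y'$ when their concatenation is within $\sigma$ of an alibi. Both properties are immediate, and there are at most $e^{(H/2+o(1))n}$ vertices.

*Case $H>\Lambda$.* Take
$$k=\Big\lfloor\frac{m\Lambda}{H+\Lambda}\Big\rfloor,\qquad \eta=\frac{\sigma}{4mc_hL^{m-k}}.$$
Let $\Pi$ map $X$ to a subset of $O(1+\eta^{-d})$ points, with $\|\Pi(x)-x\|\le\eta$. Layers $k+1,\dots,m$ are copies of this subset, labelled by $h$. In case (C), keep in layer $m$ only the points at distance more than $\sigma/2$ from $X_S$. Add two kinds of edges.

- Join the path of $y$ to $q$ in layer $k+1$ if some trajectory $(x_0,\dots,x_{k+1})$ has its first $k+1$ outputs within $\sigma$ of $y$ and $\Pi(x_{k+1})=q$. In case (I), also require $x_0\notin X_S$.
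- Join $q$ to $q'$ in consecutive later layers if $\Pi(x)=q$ and $\Pi(f(x,u,v))=q'$ for some $x,u,v$.

Consider a full path with grid points $q_{k+1},\dots,q_m$. Take the trajectory that justifies its edge of the first kind. Extend it using the pairs $(u,v)$ that justify the later edges. The errors $\Delta_i=\|x_i-q_i\|$ satisfy
$$\Delta_{k+1}\le\eta,\qquad \Delta_{i+1}\le L(\Delta_i+\eta)+\eta .$$
Hence $\Delta_i\le2m\eta L^{m-k}=\sigma/(2c_h)$. The outputs are therefore within $\sigma$ of the labels, and $x_m\notin X_S$ in case (C). This proves property 1.

For property 2, take a trajectory that produces the alibi. Choose a center $y$ for its first $k+1$ outputs, and then follow the points $\Pi(x_i)$. In case (C), the last of these is at distance more than $\sigma-\eta\ge\sigma/2$ from $X_S$, so it was kept.

The paths contribute $e^{Hk+o(n)}$ vertices and the grids contribute $e^{\Lambda(m-k)+o(n)}$. Both numbers are at most $e^{(E+o(1))n}$. ∎

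**Proof of Theorem 4.3.** Put
$$\eta=\frac{\gamma\sigma(1-\rho)}{2(n+1)c_h(1+c_u)}.$$
Choose finite $\eta$-nets $\hat U\subseteq U$ and $\hat X_\star\subseteq X_\star$. Choose also an $\eta$-net of $X$ that contains $\hat X_\star$ and has $O(n^d)$ points. We call it the *grid*, and let $\Pi$ be a Borel nearest-point map onto it. A *grid move* from $x$ under $\hat u$ leads to $\Pi(f(x,\hat u,\varsigma))$. Grid states are secret, have output $h$, and make grid moves. Those in $\hat X_\star$ are initial.

Drive $\Sigma$ and the grid with the same noise, using initial states and inputs that are within $\eta$. By (A2) and induction,
$$\mathbb E\|\xi(k)-\hat\xi(k)\|\le\frac{(1+c_u)\eta}{1-\rho}.$$
By Markov's inequality and a union bound, the outputs are within $\sigma$ with probability at least $1-\gamma/2$. This gives (S1) in both directions for the initial grid states.

Delete from each $\mathcal G_m$ all vertices that lie on no full path. Use the labels as outputs.

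In case (I), add $\mathcal G_n$ with non-secret vertices and with layer $0$ initial. Each vertex moves to a uniformly chosen successor, and the last layer is absorbing. The alibis of $\hat\Sigma$ are exactly the label sequences of full paths. Lemma 4.2 gives (S2) in both directions.

In case (C), add $\mathcal G_0,\dots,\mathcal G_n$, again with layer $0$ initial. Only the last layer of each graph is non-secret. Give each last-layer vertex a fixed grid state as its sole successor. Vertices move to uniformly chosen successors, except in layer $0$.

For a vertex $q$ in layer $0$, Lemma 4.2 provides $x_q\in X_0$ whose output is within $\sigma$ of the label of $q$. With probability $1-\gamma/2$, let $q$ make the grid move from $x_q$. Otherwise, let it move to a uniformly chosen successor. The output from $q$ can then be coupled to that from $x_q$ with failure probability at most $\gamma$, which completes (S1).

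No transition leads from the grid back to a graph. Thus, the alibis of length $m$ are exactly the label sequences of full paths of $\mathcal G_m$, and Lemma 4.2 again gives (S2) in both directions.

In both cases, the number of states is at most $O(n^d)+(n+1)e^{(E+o(1))n}$. ∎

**Proof of Lemma 5.1.** If $bQ<1$, take $S=\emptyset$; the bound then exceeds one. Otherwise, draw $m=\lfloor bQ\rfloor\ge bQ/2$ independent uniform elements $s_1,\dots,s_m$. For a character $\psi$, put $\bar\psi=m^{-1}\sum_i\psi(-s_i)$.

For nontrivial $\psi$, Hoeffding's inequality shows that each of $|\operatorname{Re}\bar\psi|$ and $|\operatorname{Im}\bar\psi|$ exceeds $\sqrt{2\log(4Q)/m}$ with probability at most $1/(2Q)$. There are $2(Q-1)$ such events. Hence, for some outcome,
$$\tau^2:=\max_{\psi\ne1}|\bar\psi|^2\le\frac{8\log(4Q)}{bQ}.$$

Let $S=\{s_1,\dots,s_m\}$, and write $\hat A(\psi)=\sum_{a\in A}\psi(a)$. If $A+A'$ misses $S$, orthogonality of characters gives $\sum_\psi\hat A(\psi)\hat A'(\psi)\bar\psi=0$. Separate the trivial character and apply the Cauchy–Schwarz and Parseval relations to obtain
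$$|A||A'|\le\tau Q\sqrt{|A||A'|}.$$
This is the claim. ∎

**Proof of Lemma 5.2.** The lists $I_j$ and $I'_j$ are disjoint, so $s_j(w)\bmod B_j$ is uniform. Test $j$ therefore fails with probability at most $\beta_j$, and $\sum_j\beta_j=\beta/2$.

For the second claim, we may assume that $n$ is large, by increasing $C$. We have
$$\chi dj^2/2\le t_j\le\chi dj^2/2+O(j\log(j+1)).$$
Let $J'$ be the largest integer with $t_{J'+1}<n$. Then $J'=O(\sqrt n)$ and $n=\chi dJ'^2/2+O(\sqrt n\log n)$. Put $J=\lceil J'/\sqrt{1+\chi}\rceil$ and $k=t_J$. The sum
$$\ell:=\sum_{J<j\le J'}\ell_j=\frac d2\big(J'(J'-1)-J(J-1)\big)$$
satisfies
$$\ell\le\frac{\chi dJ^2}{2}\le k,\qquad \ell=\frac{n}{1+\chi}+O(\sqrt n\log n).$$

After round $J$, the queue is a permutation of $[1;k]$, and these entries are removed first. Since $\ell\le k$, the lists $I_j$ with $J<j\le J'$ are disjoint subsets of $[1;k]$. The corresponding lists $I'_j$ are disjoint subsets of $[k+1;n]$.

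Let $P\times P'\subseteq\mathcal W_n$ be nonempty. Let $A_j$ be the set of codes on $I_j$ that occur in $P$, and $A'_j$ the set of codes on $I'_j$ that occur in $P'$. Every pair of these codes occurs in $P\times P'$, so $A_j+A'_j$ misses $S_j$ modulo $B_j$. By disjointness and Lemma 5.1, the measure of $P\times P'$ is at most
$$\prod_{J<j\le J'}\frac{|A_j||A'_j|}{K^{2\ell_j}}\le\prod_{J<j\le J'}\frac{8\log(4K^{\ell_j})}{\beta_jK^{\ell_j}}\le K^{-\ell}e^{O(\sqrt n\log n)}.$$
Since $E=H/(1+\chi)$, the claim follows. ∎

**Proof of Lemma 5.3.**

*Step 1: Constants.* Let $r_0=2/(L-1)$, and define
$$g_r=L^{-r}\,\frac{r+r_0}{r_0}\quad(r\ge0),\qquad \kappa_r=\frac{g_{r-1}}{g_r}=L-\frac{L}{r+r_0}\quad(r\ge1),$$
$$\mu_j=\frac{\theta}{j(j+1)(T_j+r_0)}.$$
Then $g_0=1$, and $\kappa_r$ is increasing with $1+5\theta=\kappa_1\le\kappa_r<L$. Also, $\theta<1/5$, and $\mu_j\le\theta/2$ is decreasing.

Choose $C_0$ so large that
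$$g_{T_{j+1}-1}\le\frac{\mu_j}{16B_j}\qquad\text{for all }j\ge1.\tag{2}$$
To see that this is possible, note that $L^{\chi d}\ge K$ gives $L^{T_{j+1}}\ge B_j(j+2)^{C_0\log L}$. The remaining factors in (2) are bounded by $C_1C_0^2(j+2)^4$, with $C_1$ depending only on $d,K,L$.

*Step 2: Encoding of words.* Pad finite words with zeros, and set
$$Y_j(w)=\sum_{i\ge j}\frac{s_i(w)}{(4B_j)\cdots(4B_i)}=\frac{s_j(w)+Y_{j+1}(w)}{4B_j}.$$
This expression is linear in the letters. Since $s_i(w)\in[0;2B_i-2]^d$, backward induction on partial sums gives $Y_j(w)\in[0,1/2]^d$.

Let $w$ have length $t$ in round $j$, where $t=0$ is assigned to round $1$. Put $r=t_j-t\le T_j$. Let $\alpha=1$ if $j>1$ and $w$ fails test $j-1$, and $\alpha=0$ otherwise. Define
$$c(w)=g_r\Big(1+\frac\theta j+2\theta\alpha\Big),\qquad z(w)=c(w)\,\mathbf e+g_r\mu_jY_j(w).$$
All coordinates of $z(w)$ lie in $[0,(1+4\theta)g_r]$, so $z(w)$ is live. Let $z^{\rm in}$ encode the empty word. We prescribe
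$$R_a(z(w))=z(wa)\ \text{ if }r\ge1,\qquad F_a(z(w))=z(wa)\ \text{ if }r=\alpha=0.\tag{3}$$
The next two steps show that these prescriptions are $L$-Lipschitz, and in particular consistent. Primed quantities refer to a second word $w'$.

*Step 3: Run maps.* For a word of length $t$ with $r\ge1$,
$$z(wa)=\kappa_rz(w)+g_{r-1}\mu_jY_j(0^ta).\tag{4}$$
If $w,w'$ have the same length, their difference is thus multiplied by $\kappa_r<L$.

Otherwise, $(j,r)\ne(j',r')$. Write $c=c(w)$ and $c'=c(w')$. Order the words so that $r\le r'$, and so that $c\ge c'$ if $r=r'$. Put $j_*=\min\{j,j'\}$ and $\tau=g_r\mu_{j_*}/2$.

If $r<r'$, then
$$c-c'\ge g_r\Big(1-\frac{1+3\theta}{1+5\theta}\Big)\ge\theta g_r.\tag{5}$$
If $r=r'$, then $j\ne j'$ and $c-c'\ge\theta g_r/(j_*(j_*+1))$. Since $r\le T_{j_*}$, in both cases
$$c-c'\ge2\tau(r+r_0).\tag{6}$$

The $Y$-terms of $z(w)$ and $z(w')$ lie in $[0,\tau]^d$. Those of $z(wa)$ and $z(w'a)$ lie in $[0,L\tau]^d$. Furthermore,
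$$0\le c(wa)-c(w'a)=\kappa_rc-\kappa_{r'}c'\le\kappa_r(c-c').$$
Here nonnegativity is clear if $r=r'$, and otherwise follows from (5) applied to $wa,w'a$. Using (6), we obtain
$$\|z(wa)-z(w'a)\|\le\kappa_r(c-c')+L\tau\le L(c-c'-\tau)\le L\|z(w)-z(w')\|.$$

*Step 4: Fold maps.* Let both words have $r=\alpha=0$, with $j\le j'$. By (2), both images lie in $[0,\mu_j/(8B_j)]^d$.

- If $j<j'$, the original points are at distance at least $\theta/(j(j+1))-\mu_j/2\ge\mu_j/2$.
- If $j=j'$ and $s_j(w)\ne s_j(w')$, they are at distance at least $\mu_j(1-\frac12)/(4B_j)=\mu_j/(8B_j)$.
- If $j=j'$ and $s_j(w)=s_j(w')$, test $j$ has the same outcome for both words. Put $\Delta=\|Y_{j+1}(w)-Y_{j+1}(w')\|$. The distance changes from $\mu_j\Delta/(4B_j)$ to $g_{T_{j+1}-1}\mu_{j+1}\Delta$, which is no larger by (2).

In all three cases, the distance does not increase.

*Step 5: Extension.* By McShane's theorem [14], a real-valued $L$-Lipschitz function on a subset of a metric space has an $L$-Lipschitz extension to the whole space. Apply it to each coordinate in (3). Then replace the first coordinates of the extended maps by
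$$\min\big\{\max\{R_a(z)_1,\ \kappa_1z_1\},\ Lz_1\big\}\quad\text{and}\quad\min\big\{F_a(z)_1,\ \tfrac\theta4-\operatorname{dist}(z_1,[1,1+\tfrac{3\theta}2])\big\}.$$
Finally, clip all coordinates to $[-2,2]$. The maps remain $L$-Lipschitz.

The prescribed values are unchanged. For $R_a$, equation (4) gives $\kappa_1z(w)_1\le z(wa)_1\le Lz(w)_1$, because
$$(L-\kappa_r)z(w)_1\ge\frac{Lg_r}{T_j+r_0}\ge g_{r-1}\mu_j .$$
For $F_a$, we have $z(w)_1\in[1,1+3\theta/2]$ and $z(wa)_1\le\theta/4$.

Now $R_a(z)$ is dead whenever $z_1\ge1$ or $z_1\le-\theta/4$. This covers all dead points and all $z(w)$ with $r=0$.

Similarly, $F_a(z)$ is dead whenever $z_1\le1-\theta/2$ or $z_1\ge1+2\theta$. This covers all dead points and all $z(w)$ with $r=0$, $\alpha=1$. It also covers all $z(w)$ with $r\ge1$, since then $z(w)_1\le(1+4\theta)/(1+5\theta)\le1-\theta/2$.

Thus, the register stays live exactly when every move is prescribed by (3). Such moves exist throughout a word of length $n$ exactly when $\alpha=0$ at each time $t_j<n$. This is the condition $w\in\mathcal W_n$. ∎

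**Proof of Theorem 5.4.**

*Part 1.* The boxes are separated, so $h$ is Lipschitz. Fix a noise value in mode run or fold. The transition map is constant on the core and $L$-Lipschitz on each register box. Different register boxes are at distance at least $4$, and their images lie in one box of diameter $4$. A core point and a register point are at distance at least $D-K-2$, and their images are at distance at most $D+8K$. The map is therefore $L$-Lipschitz for large $D$.

In mode idle, the Lipschitz constant is at most $K/(D-K-2)$, which is at most $\rho/2$ for large $D$. This proves (A3), and (A2) follows from $\rho/2+pL\le\rho$.

By Lemma 5.3, all outputs along trajectories lie in $\mathbb A\cup\{-1\}$, and the times with output $-1$ form an interval. Hence at most $(k+1)^2K^k$ blocks of $k$ outputs occur, which gives (A4).

*Part 2.* Consider an alibi that contains no $-1$. Its trajectory starts at $o_0+z^{\rm in}$ and never uses mode idle. In case (I), this is because leaving the register boxes produces $-1$. In case (C), it is because the trajectory must end outside the absorbing core. Its register is also never dead.

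By Lemma 5.3, the alibis of length $m$ without $-1$ are therefore exactly the sequences $(0,w)$ with $w\in\mathcal W_m$. All alibis are integer-valued, so for $w\in\mathbb A^n$,
$$(0,w)\text{ is at distance less than }1\text{ from an alibi}\iff w\in\mathcal W_n.\tag{7}$$

Prefixes of length $m$ of words in $\mathcal W_n$ belong to $\mathcal W_m$. Hence $(0,w)$ is $0$-secure in both cases when $w\in\mathcal W_n$. From the secret initial state, the output is $(0,w)$ with $w$ uniform. By Lemma 5.2, it is $0$-secure with probability at least $1-\beta/2$.

The other initial state matters only in case (C). With probability $1-p$, its first mode is idle, and its output then has the same distribution. It is therefore $0$-secure with probability at least $(1-p)(1-\beta/2)\ge1-\beta$.

*Part 3.* Take the states $a\mathbf e$ for $a\in\mathbb A$, together with $-\mathbf e$ and $o_0+z^{\rm in}$, and always use mode idle. This chain follows $\Sigma$ forever unless the first mode of $\Sigma$ is not idle, which has probability $p\le\beta$.

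*Part 4.* Let $\hat{\mathcal W}$ be the set of $w\in\mathbb A^n$ such that $(0,w)$ is within $\varepsilon+\sigma$ of an alibi of $\hat\Sigma$ of length $n$. Apply (S1) to the secret initial state. Since $\hat\Sigma$ is $(\varepsilon,\lambda)$-opaque, $\hat{\mathcal W}$ has measure at least $\lambda-\gamma$. By (S2), (7) and $\varepsilon+2\sigma<1$, we have $\hat{\mathcal W}\subseteq\mathcal W_n$.

Take $k$ from Lemma 5.2. For each abstract state $q$, define two sets.

- $P_q$ contains those $w\in\mathbb A^k$ for which some trajectory of length $k$ ends at $q$ and has outputs within $\varepsilon+\sigma$ of $(0,w)$. In case (I), it must start at a non-secret state.
- $P'_q$ contains those $w'\in\mathbb A^{n-k}$ for which some path of $n-k$ steps from $q$ has its subsequent outputs within $\varepsilon+\sigma$ of $w'$. In case (C), it must end at a non-secret state.

Paths can be split and joined at $q$, and closeness is checked entry by entry. Therefore,
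$$\hat{\mathcal W}=\bigcup_qP_q\times P'_q .$$
Each product lies in $\mathcal W_n$, so its measure is at most $e^{-En+C\sqrt n\log n}$ by Lemma 5.2. Summing over $q$ proves the bound. ∎
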